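\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb, mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\renewcommand{\AA}{\mathcal{A}}
\renewcommand{\SS}{\mathscr{S}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lip}{{\rm Lip}}
\newcommand{\Lipb}{{\rm Lip}_{\rm b}}
\newcommand{\UCb}{{\rm UC}_{\rm b}}
\newcommand{\Con}{{\rm C}}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
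\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\ph}{\varphi}
\newcommand{\om}{\omega}
\newcommand{\vt}{\vartheta}
\newcommand{\La}{\Lambda}
\newcommand{\Si}{\Sigma}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Differentiability of semigroup envelopes]{Differentiability in time without ellipticity for upper envelopes of commuting analytic semigroups and of symmetric L\'evy semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We show that, for regular initial data, the upper envelope of a finite family of commuting analytic Markov semigroups is continuously differentiable in time in the supremum norm and satisfies its Hamilton-Jacobi-Bellman equation at every point. The result extends to uniformly analytic families that are totally bounded in a suitable sense. No ellipticity is assumed. For Brownian Motions on $\R^d$ whose drift and covariance range over a bounded set with at least two elements, differentiability holds for all smooth data if and only if every drift lies in the sum of the ranges of the covariance matrices. In particular, for every degenerate $G$-heat equation with smooth bounded data, the time derivative of the solution has a logarithmic modulus of continuity. For $d\geq 3$, it need not be H\"older continuous. For finite families of symmetric L\'evy processes on a separable Hilbert space, we prove differentiability without analyticity.

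\smallskip
\noindent \emph{Key words:} Semigroup envelope, degenerate Bellman equation, classical solution, analytic semigroup, $G$-heat equation, L\'evy process

\smallskip
\noindent \emph{AMS 2020 Subject Classification:} 47H20; 35B65; 35K65; 49L20; 60G65
\end{abstract}

\maketitle

\section{Introduction}

Suppose that all we know about the generator of a Markov process is that it belongs to a family $(A_\la)_{\la\in\La}$. A time-consistent worst case evaluation of a payoff $u_0$ is then governed by the Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{HJB}
 u'(t)=\sup_{\la\in\La}A_\la u(t)\quad\text{for }t>0,\qquad u(0)=u_0.
\end{equation}
The best known case is Peng's $G$-heat equation (cf.~\cite{Peng})
\begin{equation}\label{Gheat}
 \partial_t u=\sup_{\la\in\La}\tfrac12\tr\big(\Si_\la D_x^2u\big)\quad\text{on }(0,\infty)\times\R^d,
\end{equation}
where $(\Si_\la)_{\la\in\La}$ is a bounded family of covariance matrices. Building on Nisio \cite{Nisio} and Denk et al.~\cite{DKN}, Nendel and R\"ockner \cite{NR} construct the least upper bound $\SS$ of a family of Feller semigroups on a separable metric space, the \textit{semigroup envelope}. They prove that its orbits are viscosity solutions to \eqref{HJB} whenever $\SS$ is strongly continuous.

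Their model is the linear theory, where an orbit that starts in the domain of the generator is continuously differentiable in norm. In this paper, we ask when the envelope has this stronger property. It does on spaces with order continuous norm (cf.~Denk et al.~\cite{DKNLp}). For the supremum norm it fails already for an uncertain drift on the real line (cf.~Denk et al.~\cite{DKNlat}). This failure is the reason why weaker notions of domain and generator have been developed, see \cite{DKNlat}, Blessing and Kupper \cite{BK}, and Blessing et al.~\cite{BDKN}.

The known positive results for the supremum norm rest mostly on uniform ellipticity, through the theorem of Evans \cite{Evans} and Krylov \cite{Krylov82} and its nonlocal versions, which begin with Caffarelli and Silvestre \cite{CS}. We refer to Fern\'andez-Real \cite{FR} for recent work on the limits of this theory. For degenerate equations, one has \textit{bounds} for the time derivative and for certain second derivatives, see Krylov \cite{Krylov80} and, for Hilbert spaces, Lions \cite{Lions} and de Feo et al.~\cite{dFSW}. \textit{Continuity} of the time derivative is, to the best of our knowledge, known only for degenerate equations with a special structure. The main instance is $\partial_tu=\max\{\Delta u,0\}$, where $\partial_tu$ is the temperature in the one-phase Stefan problem, and its continuity is a theorem of Caffarelli and Friedman \cite{CF}. Further obstacle problems are treated by Athanasopoulos et al.~\cite{ACM}. In the Stefan problem $\Delta u$ jumps, so one cannot expect the individual terms $A_\la u(t)$ in \eqref{HJB} to be continuous.\\

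We show that their supremum is continuous for a large class of families, with no ellipticity at all. For regular initial data, we prove that $t\mapsto\SS(t)u_0$ is continuously differentiable in the supremum norm in the following cases.
\begin{enumerate}
 \item[1.] The semigroups commute and are uniformly analytic, and the family is finite or, more generally, totally bounded (Theorem \ref{main}).
 \item[2.] The semigroups belong to Brownian Motions on $\R^d$ with bounded drifts $b_\la$ and covariances $\Si_\la$, and each $b_\la$ lies in the sum of the ranges of all the covariances (Theorem \ref{gauss}). If there are at least two distinct processes, the last condition is also necessary. This covers every equation of the form \eqref{Gheat}, and we obtain the modulus of continuity $C|\log r|^{-\gamma}$ for $\partial_tu$ with $\gamma=\gamma(d)>0$.
 \item[3.] The semigroups belong to finitely many arbitrary symmetric L\'evy processes on a separable Hilbert space (Theorem \ref{levy}).
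\end{enumerate}
Commutativity is used throughout, so that, for example, the Ornstein-Uhlenbeck processes with uncertain mean reversion from \cite{NR} are not covered. We do not determine the best exponent $\gamma$.

The proofs follow an almost optimally controlled process and measure, for each $\la$, the loss caused by keeping the control equal to $\la$ for a short time. By commutativity, these losses are almost submartingales. This is a form of the subsolution property of difference quotients that underlies \cite{Evans}, \cite{Krylov82} and \cite{CS}. There, it is combined with a weak Harnack inequality, which requires ellipticity. We combine it with a counting argument. The loss of a control is small at most times at which this control is in use. If there are only finitely many controls, then a control that is used at a suitable small time will, with high probability, be used again at a much larger time. Hence its loss is small already at the beginning. Near the starting point, the nonlinear problem is therefore close to one \textit{linear} problem, and it is the regularity of that problem which we use.\\

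We fix a nonempty set $\La$ and a separable metric space $M$. The space $\UCb$ of bounded uniformly continuous functions $M\to\R$ carries the supremum norm $\|\cdot\|_\infty$, and $\Lipb$ is the subspace of Lipschitz functions. If $M$ is a Hilbert space, $\Lipb^2$ consists of the bounded functions with bounded and Lipschitz continuous Fr\'echet derivatives of first and second order. A \textit{Markov operator} is an operator on $\UCb$ given by a Markov kernel, and a \textit{Markov semigroup} is a semigroup of such operators. For a family $(S_\la)_{\la\in\La}$ of Markov semigroups, let
\[
 [\ph]:=\sup_{\la\in\La}\,\sup_{h>0}\frac{\|S_\la(h)\ph-\ph\|_\infty}{h}\quad\text{and}\quad D_\La:=\big\{\ph\in\UCb\,\big|\,[\ph]<\infty\big\}.
\]
We work under the following assumptions.
\begin{enumerate}
 \item[(A1)] The space $D_\La$ is dense in $\UCb$, and there is some $\alpha\in\R$ with $\|S_\la(t)\ph\|_\Lip\leq e^{\alpha t}\|\ph\|_\Lip$ for all $\la\in\La$, $t\geq0$ and $\ph\in\Lipb$.
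 \item[(A2)] $S_\la(s)S_\mu(t)=S_\mu(t)S_\la(s)$ for all $\la,\mu\in\La$ and $s,t\geq0$.
 \item[(A3)] For every $\de\in(0,1]$, there is a set $\La_\de\subset\La$ with $m(\de)<\infty$ elements such that, for each $\la\in\La$, some $\mu\in\La_\de$ satisfies
 \begin{equation}\label{net}
  \|S_\la(h)\ph-S_\mu(h)\ph\|_\infty\leq\de h[\ph]\quad\text{for all }h>0\text{ and }\ph\in D_\La.
 \end{equation}
\end{enumerate}
For finitely many commuting strongly continuous semigroups, (A3) is trivial, and $D_\La$ is dense because it contains the range of $\prod_{\la}\frac1h\int_0^hS_\la(r)\,{\rm d}r$ for all $h>0$.

We recall what we need from \cite[Theorem 2.5, Propositions 2.7 and 3.5]{NR}. Let $\EE_h\ph:=\sup_{\la\in\La}S_\la(h)\ph$. Under (A1), the envelope is a strongly continuous semigroup of sublinear monotone contractions on $\UCb$ that preserve constants, it dominates every $S_\la$, and
\begin{equation}\label{nisio}
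 \EE_{2^{-n}t}^{2^n}\ph\nearrow\SS(t)\ph\quad\text{pointwise as }n\to\infty.
\end{equation}
Our class of regular initial data is
\[
 \DD:=\Big\{\ph\in D_\La\,\Big|\,\AA\ph:=\lim_{h\searrow0}\frac{\SS(h)\ph-\ph}{h}\text{ exists in }\UCb\Big\}.
\]
It contains the test functions used in \cite[Section 4]{NR}. For $\ph\in D_\La$, we write $\underline A_\la\ph$ and $\overline A_\la\ph$ for the pointwise lower and upper limit of $h^{-1}(S_\la(h)\ph-\ph)$ as $h\searrow0$.

\begin{definition}\label{def}\
\begin{enumerate}
 \item[a)] A function $u\colon[0,\infty)\to D_\La$ is a \textit{classical solution} to \eqref{HJB} if it is continuously differentiable w.r.t.~$\|\cdot\|_\infty$, $u(0)=u_0$, and, for all $t>0$,
 \[
  u'(t)=\sup_{\la\in\La}\underline A_\la u(t)=\sup_{\la\in\La}\overline A_\la u(t)\quad\text{at every point of }M.
 \]
 \item[b)] Let $K\geq1$. A Markov semigroup $P$ is \textit{$K$-analytic} if, in operator norm, $\|P(t)-P(s)\|\leq K\log(t/s)$ for $0<s\leq t\leq1$.
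\end{enumerate}
\end{definition}

Part a) does not require continuity of the individual terms. A strongly continuous Markov semigroup is analytic in the usual sense if and only if it is $K$-analytic for some $K$, cf.~\cite[Section II.4]{EN}.\\

Section \ref{sec:basic} collects elementary estimates. In Section \ref{sec:chain}, we develop the counting argument and prove a pointwise form of the HJB equation (Theorem \ref{pointwise}). Sections \ref{sec:analytic}, \ref{sec:gauss} and \ref{sec:levy} treat the three cases listed above. Section \ref{sec:ex} contains further applications and two examples that delimit the results.

\section{Basic estimates for the semigroup envelope}\label{sec:basic}

From now on, $u_0\in D_\La$, $u(t):=\SS(t)u_0$, and $u(t,x):=(u(t))(x)$. Since $\SS$ is positively homogeneous, we assume $[u_0]\leq1$ in all lemmas, propositions and proofs. For $0<\rho\leq t$ and $\la\in\La$, let
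\[
 \partial_\rho u(t):=\frac{u(t)-u(t-\rho)}{\rho}\quad\text{and}\quad f_\la^\rho(t):=u(t)-S_\la(\rho)u(t-\rho).
\]
The function $f_\la^\rho$ is the loss caused by using the control $\la$ for a time $\rho$. It satisfies
\begin{equation}\label{cocycle}
 f_\la^{\rho+\rho'}(t)=f_\la^\rho(t)+S_\la(\rho)f_\la^{\rho'}(t-\rho).
\end{equation}
Estimates like those in the first lemma appear in \cite{DKNlat} and \cite{BK}.

\begin{lemma}\label{bounds}
Let $t,t'\geq0$.
\begin{enumerate}
 \item[a)] $\|u(t)-u(t')\|_\infty\leq|t-t'|$.
 \item[b)] If a Markov operator $Q$ commutes with all $S_\la$, then $u(t)-Qu(t)\leq\|u_0-Qu_0\|_\infty$.
 \item[c)] $[u(t)]\leq1$, and $0\leq f_\la^\rho(t)\leq2\rho$ for $0<\rho\leq t$ and $\la\in\La$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $\EE_h$ is a contraction with $\|\EE_hu_0-u_0\|_\infty\leq h$, so a) follows from \eqref{nisio} and the semigroup property. In b), we have $\EE_hQ\leq Q\EE_h$, hence $\SS(t)Qu_0\leq Qu(t)$, and $u(t)\leq\SS(t)Qu_0+\|u_0-Qu_0\|_\infty$. Finally, a) and b) give $u(t)-h\leq S_\la(h)u(t)\leq u(t+h)\leq u(t)+h$, which implies c).
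\end{proof}

For $u_0\in\DD$, we put
\[
 \om(\rho):=\sup\big\{\|\SS(r)\ph-\ph\|_\infty\,\big|\,0\leq r\leq\rho,\ \ph=\pm\AA u_0\big\},
\]
so that $\om(\rho)\to0$ as $\rho\searrow0$. The next lemma says that $u$ is semiconvex in time, a property that is also exploited in \cite{ACM}.

\begin{lemma}\label{convex}
Let $u_0\in\DD$.
\begin{enumerate}
 \item[a)] $\|\partial_au(t)-\AA u_0\|_\infty\leq\om(t)$ for $0<a\leq t$.
 \item[b)] $\partial_au(t)\leq\partial_\rho u(t+\rho)+2\om(a+\rho)$ for $0<a\leq t$ and $\rho>0$.
 \item[c)] $\partial_\rho u(t)\leq\partial_au(t)+2\om(\rho)$ for $0<a\leq\rho\leq t$.
\end{enumerate}
\end{lemma}

\begin{proof}
By sublinearity,
\[
 -\SS(r)\big(u_0-u(h)\big)\leq u(r+h)-u(r)\leq\SS(r)\big(u(h)-u_0\big).
\]
Hence the derivative of the Lipschitz function $u(\cdot,x)$ differs from $(\AA u_0)(x)$ by at most $\om(t)$ almost everywhere on $[0,t]$. This proves a), and it yields b) for $t=a$, that is,
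\[
 u(a)\leq\tfrac{\rho}{a+\rho}u_0+\tfrac{a}{a+\rho}u(a+\rho)+\tfrac{2a\rho}{a+\rho}\om(a+\rho).
\]
Applying $\SS(t-a)$ gives b) in general. For $a<\rho$, the quotient $\partial_\rho u(t)$ is a convex combination of $\partial_au(t)$ and $\partial_{\rho-a}u(t-a)$, so b) implies c).
\end{proof}

Our aim is to estimate
\[
 \theta(a_0):=\sup\big\{\|\partial_au(t)-\partial_{a'}u(t)\|_\infty\,\big|\,t>0,\ 0<a,a'\leq a_0\wedge t\big\}.
\]

\begin{lemma}\label{cauchy}
Let $u_0\in\DD$ and $\theta(a_0)\to0$ as $a_0\searrow0$. Then $u\in\Con^1([0,\infty);\UCb)$, $u(t)\in\DD$ for all $t\geq0$, and
\[
 \|u'(t)-u'(t')\|_\infty\leq2\theta(a_0)+\frac{2|t-t'|}{a_0}\quad\text{for }t,t'\geq a_0>0.
\]
\end{lemma}

\begin{proof}
As $a\searrow0$, the functions $\partial_au$ converge locally uniformly on $(0,\infty)$. Integration over compact intervals shows that the continuous limit is $u'$. By Lemma \ref{convex} a), $u'(t)\to\AA u_0$ as $t\searrow0$. Since $u(t+h)=\SS(h)u(t)$, we obtain $u(t)\in\DD$. The estimate follows by comparing $u'$ with $\partial_{a_0}u$.
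\end{proof}

\section{Almost optimal chains and the pointwise HJB equation}\label{sec:chain}

We call the numbers $2^{-j}$, $j\in\N$, \textit{dyadic}. Fix $\de\in(0,1]$, $m:=m(\de)$, a dyadic number $s$, and a point $z=(t,x)$ with $t\geq2s$. If $\La$ is finite, we also allow $\de=0$ with $\La_0:=\La$ and $m:=|\La|$.

Let $h\leq s/2$ be dyadic. In this section, $r$ runs through the grid $\{0,h,\ldots,s\}$. Put $\ph_r:=\EE_h^{(s-r)/h}u(t-s)$. For $r<s$, the open sets $\{S_\la(h)\ph_{r+h}>\ph_r-h^2\}$, $\la\in\La$, cover $M$, and countably many of them suffice. Hence there is a Markov chain $(X_r)$ with $X_0=x$ whose step from $r$ to $r+h$ follows the kernel of $S_{\la_r}(h)$, where $\la_r$ is a measurable function of $X_r$ with countably many values, and which satisfies $\E\ph_s(X_s)\geq\ph_0(x)-sh$. Let $Z_r:=(t-r,X_r)$. By \eqref{nisio},
\[
 \eta:=u(z)-\E u(Z_s)\to0\quad\text{as }h\searrow0.
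\]
For every continuous $v\colon[t-s,t]\to\UCb$, a telescoping sum gives
\begin{equation}\label{loss}
\begin{split}
 \E\sum_{r<s}\big(v(t-r)-S_{\la_r}(h)v(t-r-h)\big)(X_r)&=v(z)-\E v(Z_s)\\
 &\leq\eta+2\sup_{[t-s,t]}\|v-u\|_\infty.
\end{split}
\end{equation}
Let $\mu_r\in\La_\de$ be associated with $\la_r$ as in \eqref{net}. For a family $\Psi=(\Psi_\mu)_{\mu\in\La_\de}$ of nonnegative functions on $[t-s,t]\times M$, we define
\[
 \MM(\Psi):=h\sum_{r<s}\E\Psi_{\mu_r}(Z_r).
\]
We first show that the loss of the control in use is small on average.

\begin{lemma}\label{inuse}
Let $\rho\in[h,s]$ be dyadic, $c\in[0,\rho]$, and $\Psi_\mu:=\big(\rho^{-1}f_\mu^\rho(\,\cdot+c)-\de\big)^+$. Then $\MM(\Psi)\leq m(\eta+4\rho)$.
\end{lemma}

\begin{proof}
By \eqref{cocycle}, \eqref{net} and Lemma \ref{bounds} c),
\[
 f_{\mu_r}^\rho(t')=\sum_{0\leq l<\rho/h}S_{\mu_r}(lh)f_{\mu_r}^h(t'-lh)\leq\de\rho+\sum_{\mu\in\La_\de}\sum_{0\leq l<\rho/h}S_\mu(lh)f_{\la_r}^h(t'-lh)
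\]
for $t'=t-r+c$, and all summands are nonnegative. For fixed $\mu$ and $l$, the function $v:=S_\mu(lh)u(\,\cdot+c-lh)$ satisfies $\|v-u\|_\infty\leq2\rho$. By (A2), the estimate \eqref{loss} reads
\[
 \E\sum_{r<s}\big(S_\mu(lh)f_{\la_r}^h(t-r+c-lh)\big)(X_r)\leq\eta+4\rho.
\]
We sum over the $m\rho/h$ pairs $(\mu,l)$ and multiply by $h/\rho$.
\end{proof}

We call $v\colon[t-s,t]\to\UCb$ a \textit{supersolution} if $v(t')\geq S_\la(\rho)v(t'-\rho)$ for all $\la\in\La$ and $t-s\leq t'-\rho\leq t'\leq t$. Then $(v(Z_r))$ is a supermartingale. Our examples are $v=Qu(\,\cdot-c)$, where $c\in[0,s]$ and the Markov operator $Q$ commutes with all $S_\la$. A function is \textit{admissible} if it is the maximum of finitely many functions of the form
\begin{equation}\label{adm}
 c_0+\sum_{j=1}^pc_j(u-v_j)
\end{equation}
with $c_0\in\R$, $c_1,\ldots,c_p\geq0$ and supersolutions $v_j$. Positive parts and sums of admissible functions are admissible. For a finite family $\Psi$ of admissible functions, let $C_\Psi$ be the largest of the sums $c_1+\ldots+c_p$ that occur.

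Next, we sample the control once on each dyadic scale. Let $r_k:=2^{-k}s$. For $k\in\N$ with $r_k\geq h$, let $R_k$ be uniformly distributed on the grid points in $[r_k,2r_k)$, with $(R_k)$ independent of the chain, and put $I_k:=\mu_{R_k}$.

\begin{lemma}\label{repeat}
Let $1\leq n<k$ and $r_k\geq h$.
\begin{enumerate}
 \item[a)] If the functions $\Psi_\mu$, $\mu\in\La_\de$, are admissible with $0\leq\Psi_\mu\leq B$, then
 \[
  \E\Psi_{I_k}(Z_{R_k})\leq B\,\P\big(I_k\notin\{I_1,\ldots,I_n\}\big)+\frac{\MM(\Psi)}{r_n}+C_\Psi\eta.
 \]
 \item[b)] For $a,\rho\in(0,s]$,
 \[
  (\partial_au-\partial_\rho u)(z)\leq\E(\partial_au-\partial_\rho u)(Z_{R_k})+\frac\eta a+\frac{4r_k}{\rho}.
 \]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\FF_r$ be generated by $X_0,\ldots,X_r$ and all the times $R_l$. The process $\ell_r:=\sum_{r'<r}f_{\la_{r'}}^h(Z_{r'})$ is nondecreasing, $\E\ell_s=\eta$, and $(u(Z_r)+\ell_r)$ is a martingale.

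a) By optional stopping,
\[
 \Psi_\mu(Z_\si)\leq\E\big[\Psi_\mu(Z_{\si'})+C_\Psi\ell_s\,\big|\,\FF_\si\big]
\]
for all $\mu\in\La_\de$ and all stopping times $\si\leq\si'\leq s$. Indeed, this holds for functions of the form \eqref{adm} and passes to maxima. Note that $R_k<R_n<\ldots<R_1<s$. Let $\si:=R_k$, and let $\si'$ be the first of the times $R_l$, $l\leq n$, with $I_l=I_k$, or $\si':=s$ if there is none. Since $I_k$ is $\FF_\si$-measurable, $\si'$ is a stopping time, and we may take $\mu=I_k$. This yields
\[
 \E\Psi_{I_k}(Z_{R_k})\leq B\,\P(\si'=s)+\sum_{l=1}^n\E\Psi_{I_l}(Z_{R_l})+C_\Psi\eta.
\]
The intervals $[r_l,2r_l)$ are disjoint and have length at least $r_n$, so the sum is at most $\MM(\Psi)/r_n$.

b) Write $R:=R_k$. We have $0\leq u(z)-\E u(Z_R)\leq\eta$. For $c\in[0,s]$, Lemma \ref{bounds} c) shows that each step lowers the conditional expectation of $u(t-r-c,X_r)$ by an amount in $[0,2h]$. Hence
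\[
 0\leq u(t-c,x)-\E u(t-R-c,X_R)\leq2\E R\leq4r_k.
\]
With $c=a$, we obtain $\partial_au(z)\leq\E\partial_au(Z_R)+\eta/a$. With $c=\rho$, we obtain $\E\partial_\rho u(Z_R)\leq\partial_\rho u(z)+4r_k/\rho$.
\end{proof}

The probability in part a) is controlled by the finiteness of $\La_\de$ alone.

\begin{lemma}\label{subseq}
Consider a sequence of chains as above, with the same $s$ and $\La_\de$, arbitrary starting points, and meshes $h_i\to0$. There are a subsequence and numbers $p_n\searrow0$ such that, along the subsequence,
\[
 \limsup_{i\to\infty}\P_i\big(I_k\notin\{I_1,\ldots,I_n\}\big)\leq p_n\quad\text{for all }k>n.
\]
\end{lemma}

\begin{proof}
Put $I_k:=I_1$ if $r_k<h_i$. Along a subsequence, the laws of $(I_k)_{k\in\N}$ converge weakly on the compact space $\La_\de^\N$. The events in question are open and closed. We may therefore let $p_n$ be the probability, under the limit law, that $I_k\notin\{I_1,\ldots,I_n\}$ for some $k$. These events decrease to the empty set.
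\end{proof}

We can now show that, at every point, constant controls are optimal to first order.

\begin{theorem}\label{pointwise}
Assume {\rm (A1) -- (A3)}, and let $u_0\in D_\La$. Then
\[
 \inf_{\la\in\La}\,\limsup_{\rho\searrow0}\frac{f_\la^\rho(t,x)}{\rho}=0\quad\text{for all }t>0\text{ and }x\in M.
\]
If $u\in\Con^1([0,\infty);\UCb)$, then $u$ is a classical solution to \eqref{HJB}.
\end{theorem}

\begin{proof}
Let $z=(t,x)$, $\de\in(0,1]$, and let $s\leq t/2$ be dyadic. We apply Lemma \ref{subseq} to chains starting in $z$. Choose $n$ with $p_n\leq\de$ and a dyadic $\rho_0\leq\de r_n/(8m)$. For dyadic $\rho_1\leq\rho_0$, let
\[
 \Psi_\mu:=\max\big\{(\rho^{-1}f_\mu^\rho-\de)^+\,\big|\,\rho\in[\rho_1,\rho_0]\text{ dyadic}\big\}\quad\text{and}\quad\Phi:=\min_{\mu\in\La_\de}\Psi_\mu.
\]
The functions $\Psi_\mu$ are admissible and at most $2$. By Lemma \ref{inuse}, $\limsup_i\MM(\Psi)\leq8m\rho_0\leq\de r_n$. Lemma \ref{repeat} a) thus gives
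\[
 \limsup_{i\to\infty}\E_i\Phi(Z_{R_k})\leq3\de\quad\text{for all }k>n.
\]
The map $\Phi\colon[t-s,t]\to\UCb$ is continuous, $\E_i\ph(X_r)\leq(\SS(r)\ph)(x)$ for $\ph=-\Phi(t)$, and $\SS$ is strongly continuous. Letting $k\to\infty$, we obtain $\Phi(z)\leq3\de$. As $\La_\de$ is finite, one $\mu$ works for arbitrarily small $\rho_1$, so $f_\mu^\rho(z)\leq4\de\rho$ for all dyadic $\rho\leq\rho_0$. By \eqref{cocycle}, $f_\mu^\rho(z)$ is nondecreasing in $\rho$. Hence $f_\mu^\rho(z)\leq8\de\rho$ for all $\rho\leq\rho_0$, which proves the first claim. The second one follows from
\[
 0\leq\frac{f_\la^\rho(t)}{\rho}=S_\la(\rho)\partial_\rho u(t)-\frac{S_\la(\rho)u(t)-u(t)}{\rho},
\]
since $S_\la(\rho)\partial_\rho u(t)\to u'(t)$ as $\rho\searrow0$.
\end{proof}

\section{Analytic semigroups and classical solutions}\label{sec:analytic}

We begin with two lemmas on a single linear semigroup. The first is a Harnack inequality in time. It quantifies the strict positivity of analytic positive semigroups (cf.~Majewski and Robinson \cite{MR}), and the splitting of kernels in its proof is familiar from the zero-two law (cf.~Ornstein and Sucheston \cite{OS}).

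\begin{lemma}\label{harnack}
Let $P$ be $K$-analytic, $s,t\in(0,1]$, and $p:=\lceil64K|\log(t/s)|\rceil$. Then, for all $w\in\UCb$ with $0\leq w\leq1$,
\[
 P(s)w\leq25\big(P(t)w\big)^{2^{-p}}.
\]
\end{lemma}

\begin{proof}
By iteration, it suffices to prove that $P(s)w\leq5\sqrt{P(t)w}$ if $|\log(t/s)|\leq\frac1{64K}$. In this case, $s':=2t-s$ satisfies $|\log(s'/s)|\leq\frac1{8K}$. For $n\in\N$, let $Q$ be the minimum of the kernels of $P(\frac s{2n})$ and $P(\frac{s'}{2n})$, which is a kernel since $M$ is separable. Let $R:=P(\frac s{2n})-Q$. Functions in $\UCb$ determine the total variation norm, so
\[
 R1\leq\tfrac12\big\|P(\tfrac s{2n})-P(\tfrac{s'}{2n})\big\|\leq\tfrac1{16}.
\]
We expand $P(s)=(Q+R)^{2n}$ into $4^n$ products. A product with at least $n$ factors $Q$ is dominated by $P(t)$: replace exactly $n$ of these factors by $P(\frac{s'}{2n})$ and all other factors by $P(\frac s{2n})$. Every other product has more than $n$ factors $R$, and hence mass at most $16^{-n}$. Therefore
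\[
 P(s)w\leq4^nP(t)w+4^{-n},
\]
which is also true for $n=0$. If $y:=(P(t)w)(x)>0$, choose $n\geq0$ with $4^{-n}\leq\sqrt y<4^{1-n}$. If $y=0$, let $n\to\infty$.
\end{proof}

The factor $N$ in the next lemma is the identity in this section. It is needed in Sections \ref{sec:gauss} and \ref{sec:levy}.

\begin{lemma}\label{linear}
Let $\la\in\La$ and $S_\la(h)=P(h)N(h)$ for all $h\geq0$, with commuting Markov semigroups $P$ and $N$. Assume that $P$ is $K$-analytic and that $\|P(h)u(t)-u(t)\|_\infty\leq Lh$ for all $h,t\geq0$. For every $\ep\in(0,1]$, there are $J\in\{2,4,8,\ldots\}$ and $\de\in(0,\ep]$, depending only on $\ep$, $K$ and $L$, with the following property. If $0<J\rho\leq1\wedge t$ and $f_\la^{J\rho}(t,x)\leq2\de J\rho$, then
\begin{equation}\label{flat}
 \big((P(2\rho)+I)N(\rho)u(t-\rho)\big)(x)-2u(t,x)\leq\ep\rho.
\end{equation}
If $P(h/2)\leq KP(h)$ as kernels for all $h\in(0,1]$, we can achieve $J+1/\de\leq C\ep^{-q}$ with $C=C(K,L)$ and $q=q(K)$.
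\end{lemma}

\begin{proof}
Let $\tau:=J\rho$, $\ph:=N(\tau)u(t-\tau)$, and
\[
 v:=N(\rho)u(t-\rho)-P(\tau-\rho)\ph=N(\rho)f_\la^{\tau-\rho}(t-\rho).
\]
The function $w:=v/(2\tau)$ takes values in $[0,1]$, and $(P(\rho)w)(x)\leq\de$ by \eqref{cocycle}. Since $u(t)\geq P(\tau)\ph$, the left-hand side of \eqref{flat} is bounded by the value at $x$ of
\[
 \big(P(\tau)-P(\tau-\rho)\big)\big(P(\rho)-I\big)\ph+P(2\rho)v+v.
\]
The first term is at most $2KL\rho/J$, and $v\leq P(\rho/J)v+2L\rho/J$. Dividing by $\rho$, we arrive at the bound
\[
 \frac{4KL}{J}+2J\big(P(2\rho)w+P(\rho/J)w\big)(x).
\]
Let $J$ be minimal with $4KL/J\leq\ep/2$. By Lemma \ref{harnack}, the second term is at most $\ep/2$ if $\de$ is small enough. Under the additional assumption, $(P(\rho/J)w)(x)\leq J^{\log_2K}\de$, while Lemma \ref{harnack} bounds $(P(2\rho)w)(x)$ by $25\de^{\gamma}$ with $\gamma=\gamma(K)>0$. This gives the last claim.
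\end{proof}

The following proposition combines an estimate of this kind with the counting argument.

\begin{proposition}\label{key}
Let $u_0\in\DD$, $\de\in(0,1]$, $J\in\{2,4,8,\ldots\}$, $c\geq0$, and let $s$ be dyadic. Assume that, for all $\la\in\La$, $x\in M$ and $0<J\rho\leq s\leq t$,
\begin{equation}\label{crit}
 f_\la^{J\rho}(t,x)\leq2\de J\rho\ \Longrightarrow\ \big((S_\la(2\rho)+I)u(t-\rho)\big)(x)-2u(t,x)\leq c\rho.
\end{equation}
Let $m:=m(\de)$, $p:=\lceil\log_2(mJ/\de^2)\rceil$, $n_0:=\lceil m/\de^2\rceil$, and $\ell:=2p(n_0+1)$. Then
\[
 \theta(2^{-\ell}s)\leq c+30\de+4\om(2s).
\]
\end{proposition}

\begin{proof}
Write $\om:=\om(2s)$, and let $z=(t,x)$ and $0<a,a'\leq(2^{-\ell}s)\wedge t$. For $t\leq2s$, Lemma \ref{convex} a) gives $(\partial_au-\partial_{a'}u)(z)\leq2\om$. Let $t\geq2s$, and consider a chain starting in $z$ with $h,\eta\leq2^{-\ell}s$.

The set $\{I_1,\ldots,I_n\}$ can grow at most $m$ times as $n$ increases. Hence at most $m$ of the $n_0$ events
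\[
 \big\{I_{n+2p}\notin\{I_1,\ldots,I_n\}\big\},\quad n=2p,4p,\ldots,2pn_0,
\]
occur simultaneously, and one of them has probability at most $\de^2$. We fix this $n$ and put $k:=n+2p$ and $\rho:=r_{n+p}$. Then $a,a'\leq\rho$ and $J\rho\leq s$. Consider the admissible functions
\[
 \Psi_\mu':=\Big(\partial_au+\frac{u-S_\mu(2\rho)u(\,\cdot-\rho)}{\rho}-2\de-2\om\Big)^+,\qquad\Psi_\mu'':=\frac2\de\Big(\frac{f_\mu^{J\rho}}{J\rho}-\de\Big)^+,
\]
and $\Psi_\mu:=\Psi'_\mu+\Psi''_\mu$. For every $\mu\in\La_\de$, we have
\begin{equation}\label{pw}
 \partial_au-\partial_\rho u\leq c+2\de+2\om+\Psi_\mu\quad\text{on }[t-s,t]\times M.
\end{equation}
Indeed, where $f_\mu^{J\rho}\leq2\de J\rho$, this follows from \eqref{crit} and the definition of $\Psi'_\mu$. Elsewhere, $\Psi''_\mu\geq2$, and the left-hand side is at most $2$.

Since $S_\mu(2\rho)u(\,\cdot-\rho)=u(\,\cdot+\rho)-f_\mu^{2\rho}(\,\cdot+\rho)$, Lemma \ref{convex} b) yields
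\[
 \Psi'_\mu\leq2\Big(\frac{f_\mu^{2\rho}(\,\cdot+\rho)}{2\rho}-\de\Big)^+.
\]
Thus $\Psi_\mu\leq8/\de$ and, by Lemma \ref{inuse},
\[
 \MM(\Psi)\leq2m(\eta+8\rho)+\frac{2m}{\de}(\eta+4J\rho)\leq\frac{18mJ\rho}{\de}\leq18\de r_n.
\]
Lemma \ref{repeat} a) gives $\E\Psi_{I_k}(Z_{R_k})\leq26\de+C_\Psi\eta$. We insert \eqref{pw} with $\mu=I_k$ into Lemma \ref{repeat} b). Using $4r_k/\rho\leq2\de$ and Lemma \ref{convex} c), we find
\[
 (\partial_au-\partial_{a'}u)(z)\leq c+30\de+4\om+(C_\Psi+1/a)\eta.
\]
As $n$ ranges over a finite set, $C_\Psi$ is bounded independently of $h$. We let $h\searrow0$ and then interchange $a$ and $a'$.
\end{proof}

This leads to our first main theorem.

\begin{theorem}\label{main}
Assume {\rm (A1) -- (A3)} and that all $S_\la$ are $K$-analytic for one $K\geq1$. Then $\DD$ is invariant under $\SS$, and $u(t)=\SS(t)u_0$ is a classical solution to \eqref{HJB} for every $u_0\in\DD$. There is a modulus of continuity $\varpi$, depending only on $K$ and $m(\cdot)$, such that
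\[
 \|u'(t)-u'(t')\|_\infty\leq[u_0]\,\varpi\big(|t-t'|\big)+8\om\big(|t-t'|^{1/3}\big)\quad\text{for all }t,t'\geq0.
\]
If, in addition, $m(\de)\leq K\de^{-K}$ and $S_\la(h/2)\leq KS_\la(h)$ for all $\de,h\in(0,1]$ and $\la\in\La$, then $\varpi(r)\leq C|\log r|^{-\gamma}$ for $r\leq\frac12$, where $C,\gamma>0$ depend only on $K$.
\end{theorem}

\begin{proof}
Let $\ep\in(0,1]$. By Lemma \ref{linear} with $N=I$ and $L=1$, condition \eqref{crit} holds with $c=\ep$ for every dyadic $s$. Hence
\[
 \theta(2^{-\ell}s)\leq31\ep+4\om(2s),
\]
where $\ell=\ell(\ep)$ depends only on $\ep$, $K$ and $m(\cdot)$. The first assertion now follows from Lemma \ref{cauchy} and Theorem \ref{pointwise}.

Let $r:=|t-t'|>0$ with $4r^{1/3}\leq2^{-\ell}$. Choose a dyadic $s\in(\frac14r^{1/3},\frac12r^{1/3}]$, and put $a_0:=r^{2/3}\leq2^{-\ell}s$. If $t,t'\geq a_0$, Lemma \ref{cauchy} gives
\begin{equation}\label{modulus}
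 \|u'(t)-u'(t')\|_\infty\leq62\ep+2r^{1/3}+8\om(r^{1/3}).
\end{equation}
Otherwise $t,t'\leq r^{1/3}$, and \eqref{modulus} follows from Lemma \ref{convex} a). Together with $\|u'\|_\infty\leq1$, this defines $\varpi$. Under the additional assumptions, $J$, $1/\de$ and $m(\de)$ grow at most polynomially in $1/\ep$, and so does $\ell$. We may then take $\ep=C|\log r|^{-\gamma}$ for small $r$.
\end{proof}

\section{Brownian Motion with uncertain drift and covariance}\label{sec:gauss}

Let $M=\R^d$, and let $\La$ be a bounded set of pairs $\la=(b_\la,\Si_\la)$, where $b_\la\in\R^d$ and $\Si_\la$ is symmetric and positive semidefinite. Let $S_\la$ be the Gaussian semigroup with
\[
 A_\la\ph=b_\la\cdot D_x\ph+\tfrac12\tr\big(\Si_\la D_x^2\ph\big).
\]
Then (A1) and (A2) hold. Moreover, $\Lipb^2\subset\DD$ and $\AA\ph=\sup_{\la}A_\la\ph$ for $\ph\in\Lipb^2$, see \cite[Example 7.2]{NR}. Let $V\subset\R^d$ be the linear span of the ranges of all $\Si_\la$.

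\begin{lemma}\label{cover}
Assumption {\rm (A3)} holds with $m(\de)\leq(3/\de)^{d(d+3)/2}$.
\end{lemma}

\begin{proof}
On the linear span of $\La$, let $|\cdot|_\La$ be the norm whose unit ball is the closed absolutely convex hull of $\La$. For $\ph\in\Con_{\rm b}^\infty$, the function $A_\la\ph$ is linear in $\la$, and $\|A_\la\ph\|_\infty\leq[\ph]$ for $\la\in\La$. By Duhamel's formula and (A2),
\[
 \|S_\la(h)\ph-S_\mu(h)\ph\|_\infty\leq h\|A_\la\ph-A_\mu\ph\|_\infty\leq h|\la-\mu|_\La[\ph].
\]
Mollification does not increase $[\ph]$, so the outer inequality extends to $D_\La$. Let $\La_\de$ be a maximal $\de$-separated subset of $\La$, and compare volumes.
\end{proof}

\begin{theorem}\label{gauss}
Assume that the bounded set $\La$ has at least two elements. Then the following statements are equivalent:
\begin{enumerate}
 \item[(i)] $b_\la\in V$ for all $\la\in\La$.
 \item[(ii)] For every $u_0\in\Lipb^2$, the function $u(t)=\SS(t)u_0$ is a classical solution to \eqref{HJB}.
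 \item[(iii)] For every $u_0\in\Con_{\rm b}^\infty$, the function $t\mapsto(\SS(t)u_0)(0)$ is differentiable on $(0,\infty)$.
\end{enumerate}
In this case, for every $u_0\in\Lipb^2$, there is a constant $C$ such that
\[
 |\partial_tu(t,x)-\partial_tu(t',x')|\leq C|\log r|^{-\gamma}\quad\text{if }|t-t'|+|x-x'|\leq r\leq\tfrac12,
\]
where $\gamma>0$ depends only on $d$.
\end{theorem}

\begin{proof}
Assume (i), and let $u_0\in\Lipb^2$. Constants $C$ may depend on $u_0$ and $\La$. Lipschitz and semiconvexity constants are preserved by convolutions and suprema. Hence every mollification $\ph$ of $u(t)$ satisfies $|D_x\ph|\leq C$, $D_x^2\ph\geq-CI$ and, by Lemma \ref{bounds} c), $\tr(\Si_\la D_x^2\ph)\leq C$. A finite sum of the matrices $\Si_\la$ is positive definite on $V$, so $D_x^2\ph$ is bounded on $V\times V$. Consequently,
\begin{equation}\label{c11}
 |u(t,x+y+y')-u(t,x+y)-u(t,x+y')+u(t,x)|\leq C|y||y'|
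\end{equation}
for all $t\geq0$, $x\in\R^d$ and $y,y'\in V$.

We write $S_\la=PN$, where $N(h)\ph:=\ph(\,\cdot+hb_\la)$ and $P$ is the centred Gaussian semigroup. The explicit density on the range of $\Si_\la$ shows that $P$ is $2^d$-analytic with $P(h/2)\leq2^dP(h)$. Moreover, $\|P(h)u(t)-u(t)\|_\infty\leq Ch$, so that Lemma \ref{linear} applies. The expressions estimated in \eqref{crit} and \eqref{flat} differ by
\[
 \big(P(2\rho)N(\rho)-I\big)\big(N(\rho)-I\big)u(t-\rho),
\]
which is at most $C\rho^{3/2}$ by (i) and \eqref{c11}. Thus \eqref{crit} holds with $c=\ep+C\sqrt s$. By Lemmas \ref{linear} and \ref{cover}, the number $\ell$ in Proposition \ref{key} is at most $C\ep^{-q}$ with $q=q(d)$. Since $\AA u_0\in\Lipb$, mollification on the scale $\sqrt\rho$ and Lemma \ref{bounds} a) give $\om(\rho)\leq C\sqrt\rho$ for $\rho\leq1$. As in the proof of Theorem \ref{main}, we obtain (ii) and the modulus in $t$. The modulus in $x$ follows by comparing $\partial_tu$ with the forward difference quotient of step $\sqrt r$, which is Lipschitz in $x$ with constant $C/\sqrt r$.

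Clearly, (ii) implies (iii). Suppose that (i) fails. Choose $\xi\perp V$ such that the numbers $\xi\cdot b_\la$ do not all vanish, and let $\be_-$ and $\be_+$ be their infimum and supremum. Under each $S_\la$, the coordinate $\xi\cdot x$ moves deterministically with speed $\xi\cdot b_\la$.

If $\be_-<\be_+$, let $u_0(x):=\ph(\xi\cdot x)$, where $\ph\in\Con_c^\infty(\R)$ equals $(y-\be_-)(y-\be_+)(1+cy)$ near $[\be_-,\be_+]$, and $|c|$ is so small that $\ph$ is convex there. By \eqref{nisio}, for $t$ near $1$,
\[
 u(t,0)=\max_{t\be_-\leq y\leq t\be_+}\ph(y)=\ph(t\be_-)\vee\ph(t\be_+).
\]
Both branches vanish at $t=1$, and their slopes differ by
\[
 (\be_+-\be_-)\big(\be_++\be_-+c(\be_+^2+\be_-^2)\big).
\]
This is nonzero for all but one value of $c$.

If $\be_-=\be_+=:\be\neq0$, choose $\la\neq\mu$ and $\psi\in\Con_{\rm b}^\infty$ with $(S_\la(1)\psi)(0)>(S_\mu(1)\psi)(0)$. Let $u_0(x):=\sin(\xi\cdot x-\be)\psi(x)$ and $g(t):=\sin(\be t-\be)$. By \eqref{nisio} and positive homogeneity,
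\[
 u(t,0)=g(t)^+\big(\SS(t)\psi\big)(0)+g(t)^-\big(\SS(t)(-\psi)\big)(0).
\]
The one-sided derivatives at $t=1$ differ by $|\be|\big(\SS(1)\psi+\SS(1)(-\psi)\big)(0)>0$. In both cases, (iii) fails.
\end{proof}

\section{Symmetric L\'evy processes on Hilbert spaces}\label{sec:levy}

Let $M=H$ be a real separable Hilbert space, and let $\La$ be finite with $m$ elements. Assume that $S_\la$ is the transition semigroup of a L\'evy process with triplet $(0,\Si_\la,\nu_\la)$, where $\Si_\la$ is of trace class and the L\'evy measure $\nu_\la$ is symmetric. Then (A1) -- (A3) hold, and $\Lipb^2\subset\DD$ by \cite[Example 7.2]{NR}. These semigroups need not be analytic. We split off an analytic factor and show that the remainder contributes little along almost optimal chains.

Let $u_0\in\Lipb^2$, scaled such that $[u_0]\leq1$ and such that $u_0$ and its gradient have Lipschitz constant at most $1$. Then each $u(t)$ is $1$-Lipschitz and \textit{semiconvex}, by which we mean here that $u(t)+\frac12\|\cdot\|^2$ is convex.

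Let $\vt\in(0,1]$. We write $S_\la=P_\la N_\la$, where $P_\la$ accounts for finitely many eigendirections of $\Si_\la$ and for the jumps above a threshold. As a product of a finite-dimensional Gaussian semigroup and a compound Poisson semigroup, $P_\la$ is $K$-analytic for some $K=K(\vt)$. We arrange that $N_\la$ belongs to a symmetric L\'evy process $Y^\la$ with $\E\|Y_h^\la\|^2\leq\vt^2h$. For $\ka\in[0,1]$, let $N_\la^\ka$ be the semigroup of $(1+\ka)Y^\la$. If $\ph\in\UCb$ is semiconvex, then $\be\mapsto\E\ph(x+\be Y_h^\la)+\frac12\be^2\E\|Y_h^\la\|^2$ is even and convex. Comparing its values at $0$, $1$ and $1+\ka$ gives
\begin{align}
 N_\la(h)\ph&\geq\ph-\vt^2h,\label{jensen1}\\
 N_\la^\ka(h)\ph&\geq N_\la(h)\ph+\ka\big(N_\la(h)\ph-\ph\big)-\ka\vt^2h.\label{jensen2}
\end{align}
By Taylor's formula, $\|N_\la(h)u_0-u_0\|_\infty\leq h$, and hence $\|P_\la(h)u_0-u_0\|_\infty\leq2h$. Lemma \ref{bounds} and \eqref{jensen1} yield $u(t)-2h\leq P_\la(h)u(t)\leq S_\la(h)u(t)+h$. Therefore
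\begin{equation}\label{PN}
 \|P_\la(h)u(t)-u(t)\|_\infty\leq2h\quad\text{and}\quad\|N_\la(h)u(t)-u(t)\|_\infty\leq3h.
\end{equation}
We use the chains of Section \ref{sec:chain} with $\de=0$ and $\mu_r=\la_r$.

\begin{lemma}\label{tail}
Let $\rho\leq s\wedge\sqrt\vt$ be dyadic, $h,\eta\leq\rho$, and
\[
 W_\mu:=\rho^{-1}\big(P_\mu(2\rho)N_\mu(\rho)(N_\mu(\rho)-I)u(\,\cdot-\rho)\big)^+\quad\text{for }\mu\in\La.
\]
Then $W_\mu\leq3$ and $\MM(W)\leq30m\sqrt\vt$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{PN}. Let $\ka:=\rho/\sqrt\vt$, and let $v\colon[t-2s,t]\to\UCb$ be the orbit of the envelope of $(P_\la N_\la^\ka)_{\la\in\La}$ with $v(t-2s)=u(t-2s)$. Its values are semiconvex. If $|\ph(x)-\psi(y)|\leq(\|x-y\|^2+c)^{1/2}$ for all $x,y\in H$, then Jensen's inequality and $\E Y^\la_h=0$ give
\[
 \big|\big(P_\la(h)N_\la^\ka(h)\ph\big)(x)-\big(S_\la(h)\psi\big)(y)\big|\leq\big(\|x-y\|^2+c+\ka^2\vt^2h\big)^{1/2}.
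\]
This holds for every step size, so iteration and \eqref{nisio} yield $\|v-u\|_\infty\leq\ka\vt$ on $[t-2s,t]$.

Let $e_\la:=P_\la(h)(N_\la(h)-I)v+\vt^2h$. By \eqref{jensen1} and \eqref{jensen2},
\begin{equation}\label{gain}
 0\leq\ka e_\la(t')\leq v(t'+h)-S_\la(h)v(t')+2\ka\vt^2h
\end{equation}
for $t'\in[t-2s,t-h]$. For $0\leq l<\rho/h$, put $Q_{\mu,l}:=P_\mu(2\rho-h)N_\mu(\rho+lh)$. Replacing $u$ by $v$ and writing $N_\mu(\rho)-I$ as a telescoping sum, we obtain
\[
 \rho W_{\la_r}(t-r)\leq2\ka\vt+\sum_{\mu\in\La}\sum_{0\leq l<\rho/h}Q_{\mu,l}\,e_{\la_r}(t-r-\rho).
\]
By \eqref{PN}, the function $Q_{\mu,l}v(\,\cdot-\rho+h)$ differs from $u$ by at most $\ka\vt+11\rho$. We insert it into \eqref{loss} and use \eqref{gain} to find
\[
 \ka\,\E\sum_{r<s}\big(Q_{\mu,l}\,e_{\la_r}(t-r-\rho)\big)(X_r)\leq\eta+2\ka\vt+22\rho+2\ka\vt^2\leq23\rho+4\ka\vt.
\]
Hence $\MM(W)\leq2\ka\vt/\rho+m(23\rho/\ka+4\vt)\leq30m\sqrt\vt$.
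\end{proof}

Since $K(\vt)$ may be arbitrarily large, we now need the counting argument twice.

\begin{theorem}\label{levy}
Let $\SS$ be the envelope of the transition semigroups of finitely many symmetric L\'evy processes on a real separable Hilbert space. Then, for every $u_0\in\Lipb^2$, the function $u(t)=\SS(t)u_0$ is a classical solution to \eqref{HJB}, and $u'$ is uniformly continuous on $[0,\infty)$.
\end{theorem}

\begin{proof}
Let $s$ be dyadic and $\om:=\om(2s)$. By Lemma \ref{convex} a), Lemma \ref{cauchy} and Theorem \ref{pointwise}, it suffices to prove that
\begin{equation}\label{goal}
 \limsup_{i\to\infty}\,(\partial_{a_i}u-\partial_{a_i'}u)(z_i)\leq4\om
\end{equation}
for all $z_i=(t_i,x_i)$ with $t_i\geq2s$ and all positive null sequences $(a_i)$ and $(a_i')$. We may assume that the upper limit is a limit. Choose chains starting in $z_i$ with $h_i\to0$ and $\eta_i/a_i\to0$, and pass to the subsequence from Lemma \ref{subseq}.

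Let $\ep\in(0,1]$. We choose, in this order,
\begin{itemize}
 \item $n$ with $p_n\leq\ep$,
 \item $\vt\leq\ep$ with $30m\sqrt\vt\leq\ep r_n$,
 \item $J$ and $\de$ as in Lemma \ref{linear} for $\ep$, $K(\vt)$ and $L=2$,
 \item $n'\geq n$ with $p_{n'}\leq\ep\de$,
 \item a dyadic $\rho\leq\sqrt\vt$ with $mJ\rho\leq\ep\de r_{n'}$,
 \item $k>n'$ with $4r_k\leq\ep\rho$.
\end{itemize}
For large $i$, consider the admissible functions
\[
 \Psi'_\mu:=\Big(\partial_{a_i}u+\frac{u-P_\mu(2\rho)N_\mu(\rho)u(\,\cdot-\rho)}{\rho}-2\om\Big)^+\quad\text{and}\quad\Psi''_\mu:=\frac{f_\mu^{J\rho}}{\de J\rho}.
\]
For all $\mu\in\La$, we have
\begin{equation}\label{pw2}
 \partial_{a_i}u-\partial_\rho u\leq2\ep+2\om+\Psi'_\mu+\Psi''_\mu.
\end{equation}
Where $\Psi''_\mu\leq2$, this follows from \eqref{flat} and \eqref{jensen1}, and elsewhere it is trivial. By Lemma \ref{convex} b),
\[
 \Psi'_\mu\leq\rho^{-1}f_\mu^{2\rho}(\,\cdot+\rho)+W_\mu\leq7,
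\]
and $\Psi''_\mu\leq2/\de$. Lemmas \ref{inuse} and \ref{tail} give
\[
 \MM(\Psi')\leq18m\rho+30m\sqrt\vt\leq10\ep r_n\quad\text{and}\quad\MM(\Psi'')\leq5mJ\rho/\de\leq5\ep r_{n'}.
\]
We apply Lemma \ref{repeat} a) to $\Psi'$ with $n$ and to $\Psi''$ with $n'$. Since $(C_{\Psi'}+C_{\Psi''})\eta_i\to0$,
\[
 \limsup_{i\to\infty}\E_i\big(\Psi'_{I_k}+\Psi''_{I_k}\big)(Z_{R_k})\leq17\ep+7\ep.
\]
By \eqref{pw2}, Lemma \ref{repeat} b) and Lemma \ref{convex} c), the left-hand side of \eqref{goal} is at most $27\ep+4\om$. As $\ep$ was arbitrary, \eqref{goal} follows.
\end{proof}

\section{Further examples}\label{sec:ex}

\begin{example}[Multiples of an analytic generator]
Let $A$ generate a strongly continuous $K$-analytic Markov semigroup $S$ that satisfies the Lipschitz estimate in (A1). Let $S_\la(t):=S(\la t)$ for $\la\in\La\subset[0,1]$, where $1\in\La$. Then (A1) -- (A3) hold with $m(\de)\leq2/\de$, all $S_\la$ are $K$-analytic, and $D(A)\subset\DD$. By Theorem \ref{main}, the viscosity solution to $u'=\sup_{\la\in\La}\la Au$ from \cite[Example 7.6]{NR} is classical for every $u_0\in D(A)$, also if $0\in\La$. The modulus $\varpi$ is logarithmic if $S(h/2)\leq KS(h)$ for $h\leq1$. This is the case for the heat semigroup on a compact Riemannian manifold, by the Harnack inequality of Li and Yau \cite{LY}.
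\end{example}

\begin{example}[The logarithm cannot be avoided]
The following phenomenon is known for melting ice balls (cf.~Herrero and Vel\'azquez \cite{HV}), and we include a short proof in our setting. Let $d\geq3$ and $\La=\{(0,0),(0,I)\}$ in Section \ref{sec:gauss}. By \eqref{nisio}, $u(t,x)$ is the supremum of $\E u_0(x+B_\tau)$ over all stopping times $\tau\leq t$ of a Brownian Motion $B$. Thus $w:=u-u_0$ is nonnegative and nondecreasing in $t$, and $\partial_tu=\frac12\Delta u$ on the open set $O:=\{w>0\}$.

Let $u_0\in\Con_c^\infty$ be radial with $u_0(x)=-|x|^2/d$ for $|x|\leq1$ and $u_0(x)>0$ for $|x|=2$. We claim that, for $\gamma>2/(d-2)$, there is no constant $C$ with
\begin{equation}\label{toogood}
 \|u'(t+r)-u'(t)\|_\infty\leq C|\log r|^{-\gamma}\quad\text{for all }t\geq0\text{ and }0<r\leq\tfrac12.
\end{equation}
Stopping on the sphere of radius $2$ shows that $t_*:=\sup\{t\,|\,w(t,0)=0\}$ is finite. On $O\cap\{|x|<1\}$, we have $\frac12\Delta w=1+\partial_tw\geq1$. Hence $w(t,\cdot)$ is subharmonic, and therefore radially nondecreasing, on the unit ball. For $t>t_*$, it is positive there, so that $w(t,\cdot)-|\cdot|^2/d$ is subharmonic as well. It follows that $w(t_*,x)\geq|x|^2/d$ for $|x|<1$. In particular, $t_*>0$.

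Suppose that \eqref{toogood} holds. Since $\partial_tu$ vanishes on $\{w=0,\ t>0\}$, a point $(t_*-r,x)\notin O$ with $|x|<1$ and small $r$ satisfies $|x|^2\leq Cdr|\log r|^{-\gamma}$. We have $\int_0^{1/2}|\log r|^{-\gamma(d-2)/2}\,{\rm d}r/r<\infty$. By the test of Dvoretzky and Erd\H{o}s \cite{DE} and time inversion,
\[
 \zeta:=\inf\{r>0\,|\,(t_*-r,B_r)\notin O\}>0\quad\text{a.s.}
\]
Stopped at $\zeta$, the process $\partial_tu(t_*-r,B_r)$ is a nonnegative bounded continuous martingale that starts in $0$. So $\partial_tu$ vanishes at some $(t_1,x_1)\in O$. By the strong minimum principle, $\partial_tu(\cdot,x_1)=0$ on $(0,t_1)$, which contradicts $w(t_1,x_1)>0$.
\end{example}

\begin{example}[Infinite families on a Hilbert space]
Finiteness in Theorem \ref{levy} cannot be replaced by the boundedness condition of \cite[Example 7.2]{NR}. Let $H:=\R\oplus\bigoplus_{n\geq1}\R^n$ with points $x=(x_0,x_1,\ldots)$. Consider the centred Gaussian semigroups with covariances $0$ and $\frac1n\Pi_n$, $n\in\N$, where $\Pi_n$ is the projection onto $\R^n$. All traces are at most $1$. Let
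\[
 u_0(x):=\sum_{n\geq1}\chi(x_0-n)\ph(|x_n|^2),
\]
where $\chi\in\Con_c^\infty((-\frac12,\frac12))$ with $\chi(0)=1$, and $\ph\in\Con_c^\infty(\R)$ with $\ph(y)=y(y-1)$ on $[0,2]$. Then $u_0\in\Lipb^2$. At the point $(n,0,0,\ldots)$, the value of $u(t)$ is $\sup_{\tau\leq t}\E\ph(|B_\tau|^2/n)$ for a Brownian Motion $B$ on $\R^n$. The martingale $|B_r|^2/n-r$ has variance $2r^2/n$, so these values converge to $(t(t-1))^+$ for $t\leq2$. Hence
\[
 \|u(1+h)-2u(1)+u(1-h)\|_\infty\geq h\quad\text{for }0<h\leq1,
\]
and $u$ is not differentiable in norm at $t=1$.
\end{example}

\end{document}
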